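# A Strict Hierarchy of Ordering Cones for the Scalarization of Polyhedral-Valued Vector Optimization Problems in Infinite Dimensional Banach Spaces

Claude

*Autonomous unpublished manuscript*

For a nonzero closed convex cone $C$ with a base, let $\nu(C)$ be the supremum of those $n$ such that every Pareto point of every polyhedron with at most $n$ constraints minimizes a strictly positive functional. Theorems of Zheng and of He and Kong give $\nu(C)=\infty$ when $C$ has a weakly compact base or is polyhedral. We construct cones of every index $1,2,\dots,\infty$ in every infinite dimensional Banach space, so that the smallest counterexample to linear scalarization can have any number of constraints from two on. In every nonreflexive space, the cones can be chosen with a bounded base. In a reflexive space, by contrast, a normal cone with a base has infinite index if it has a weakly compact base and index one otherwise. In spaces containing $\ell_\infty/c_0$, all the cones under consideration that have nonempty interior have index one.

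## 1. Introduction

Let $X$ and $Y$ be real Banach spaces. Throughout, an *ordering cone* is a closed convex cone $C\ne\{0\}$ of $Y$ that has a base. Equivalently, the set $C^{+1}$ of continuous linear functionals that are positive on $C\setminus\{0\}$ is nonempty. We study the problem

$$C-\min F(x)\quad\text{subject to }x\in\Gamma,\tag{SVOP}$$

where $\Gamma\subset X$ and the graph of $F:X\rightrightarrows Y$ are finite unions of polyhedra. Let $V$ be the set of its Pareto optimal values, and let $V_p\subset V$ consist of the values that minimize some member of $C^{+1}$ over $F(\Gamma)$. The equality $V=V_p$ says that linear scalarization finds all Pareto solutions.

For linear problems in Euclidean spaces, this equality goes back to Arrow, Barankin, and Blackwell [1] and Isermann [2]; see [3] for general closed pointed cones. In Banach spaces the following results are known.

**Theorem Z** (see [4]). *If $C$ has a weakly compact base, then $V=V_p$ whenever $F(\Gamma)+C$ is convex.*

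**Theorem HK** (see [5, Theorem 15]). *If $C$ is pointed and polyhedral, then $V=V_p$ whenever $F(\Gamma)+C$ is convex.*

The connectedness theorems of [4, 5] rest on these statements. He and Kong proposed polyhedrality as a substitute for compactness. However, a polyhedral cone contains a subspace of finite codimension, so it can be pointed only if $\dim Y<\infty$. Later, Luan [6] proved a scalarization formula for polyhedral cones that need not be pointed, and Zheng and Yang [7] obtained structure theorems for fully piecewise linear problems. Bounded and weakly compact bases were related to reflexivity in [8, 9]. These works do not say how much of Theorem Z remains for a nonpolyhedral cone without a weakly compact base.

We measure this by the index $\nu(C)$ of the abstract. By Proposition 3, $\nu(C)\ge n$ exactly when the conclusion of Theorem Z holds for all problems whose image $F(\Gamma)$ reduces to dimension at most $n$ in the manner of [5, Corollary 2].

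Our first aim is to show that there is no bound on the size of a smallest counterexample. In every infinite dimensional Banach space, and for every $n$, there is an ordering cone that passes all tests with $n$ constraints, while some polyhedron with $n+1$ constraints has Pareto points and no positively proper one. In a nonreflexive space the cone can have a bounded base (Theorem 11).

Our second aim is to find where this hierarchy collapses. For normal ordering cones in reflexive spaces, two constraints decide everything, and the hypothesis of Theorem Z is necessary. Each of these two statements characterizes reflexivity (Theorem 15). In some spaces, no ordering cone with nonempty interior passes even the test with two constraints (Theorem 17).

Several classical ideas enter the proofs. Proposition 3(ii) is a form of Stiemke's alternative [10]. Our chains of faces come from facial reduction [11], and the nested inequalities of Section 3 resemble the known systems of high singularity degree [12]. Lemma 13 is an asymmetric version of the Brøndsted–Rockafellar perturbation step [13]. The first half of the proof of Theorem 17 adapts the stabilization method behind Partington's renorming theorems [14, 15].

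## 2. Preliminaries

Let $C^+$ be the dual cone of $C$. For $A\subset Y$, put

$$\mathrm E(A,C):=\{a\in A:(a-C)\cap A=\{a\}\},$$

$$\mathrm{Pos}(A,C):=\{a\in A: f(a)=\inf f(A)\text{ for some }f\in C^{+1}\}.$$

Then $\mathrm{Pos}(A,C)\subset \mathrm E(A,C)$, $V=\mathrm E(F(\Gamma),C)$, and $V_p=\mathrm{Pos}(F(\Gamma),C)$. For a subspace $L$ of $Y^*$, let $L_\perp$ be the intersection of the kernels of its members.

Each $e\in C^{+1}$ defines a base $B_e:=\{c\in C:e(c)=1\}$. The cone is *solid* if its interior is nonempty. It is *normal* if there is $\kappa$ such that $\|c\|\le\kappa\|c+c'\|$ for all $c,c'\in C$. It has a bounded base if and only if some $h\in Y^*$ satisfies $h(c)\ge\|c\|$ on $C$, and such a cone is normal.

A *polyhedron* is an intersection of finitely many closed half-spaces. The set $F(\Gamma)$ is a finite union of polyhedra [5, Lemma 3]. The *rank* of (SVOP) is the least dimension of a subspace of $Y^*$ that contains all the functionals in some such description of $F(\Gamma)$.

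A norm is *locally uniformly rotund* (LUR) if $\|z_j\|\le1=\|z\|$ and $\|z+z_j\|\to2$ imply $z_j\to z$. We use the following standard theorems; see [16] for the first three.

* (James) A nonempty bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its supremum on it.
* (Kadec) Every separable Banach space has an equivalent LUR norm.
* (Bessaga–Pełczyński) If $Y$ contains no isomorphic copy of $c_0$ and $\sum|f(y_k)|<\infty$ for all $f\in Y^*$, then $\sum y_k$ converges.
* (Krein; see [17]) If $C$ is normal, then $Y^*=C^+-C^+$.
* (Minimax; see [18]) Let $K$ be compact and convex and $B$ convex, both nonempty. If $\Phi:K\times B\to\mathbb R$ is affine in each variable and continuous in the first, then $\inf_B\max_K\Phi=\max_K\inf_B\Phi$.

*Definition 1.* The *index* $\nu(C)$ of an ordering cone $C$ is the supremum of those $n$ for which $\mathrm E(A,C)=\mathrm{Pos}(A,C)$ whenever $A$ is an intersection of at most $n$ closed half-spaces.

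**Lemma 2.** *Let $L\subset Y^*$ be a finite dimensional subspace with $C\cap L_\perp=\{0\}$. Then there are $m\le\dim L$ and $f_1,\dots,f_m\in L$ such that the cones $K_0:=C$ and $K_j:=K_{j-1}\cap\ker f_j$ satisfy*

$$f_j\ge0\text{ on }K_{j-1}\quad(1\le j\le m),\qquad K_{m-1}\ne\{0\}=K_m.\tag{1}$$

*Proof.* Suppose that $K_{j-1}\neq\{0\}$. The image of $K_{j-1}\setminus\{0\}$ in $Y/L_\perp$ is convex and omits the origin. Proper separation [19, Theorem 11.3] gives $f_j\in L$ that is nonnegative and not identically zero on $K_{j-1}$. Since $f_1,\dots,f_{j-1}$ vanish on $K_{j-1}$, the chosen functionals are linearly independent. The process therefore stops after at most $\dim L$ steps. $\square$

**Proposition 3.** *For an ordering cone $C$ and an integer $n\ge1$, the following are equivalent.*

(i) *$\nu(C)\ge n$.*

(ii) *Every subspace $L\subset Y^*$ with $\dim L\le n$ and $C\cap L_\perp=\{0\}$ meets $C^{+1}$.*

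(iii) *$V=V_p$ for every problem (SVOP) of rank at most $n$ in which $F(\Gamma)+C$ is convex.*

*Proof.* To obtain (i) from (iii), take $F$ constant and equal to a given polyhedron.

Assume (i), and let $L$ be as in (ii). With the functionals of Lemma 2, put $A:=\{y:f_j(y)\ge0,\ 1\le j\le m\}$. By (1), a point of $C\cap(-A)$ lies successively in $K_1,\dots,K_m$. Thus $0\in\mathrm E(A,C)$, and some $f\in C^{+1}$ is nonnegative on $A$. Since $L_\perp\subset A$, we have $f\in L$. This proves (ii).

Assume (ii). Let $A=P_1\cup\dots\cup P_r$, where the polyhedra $P_i$ are described by functionals from a space $L$ of dimension at most $n$, and let $A+C$ be convex. After a translation, it suffices to show that $0\in\mathrm E(A,C)$ implies $0\in\mathrm{Pos}(A,C)$. So let $0\in\mathrm E(A,C)$. Since $A+L_\perp=A$, we have $C\cap L_\perp=\{0\}$.

Starting from $Y_0:=Y$, we construct subspaces $Y_j\supset L_\perp$ for which

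$$G_j:=(A\cap Y_j)+(C\cap Y_j)$$

is convex. Suppose that $C\cap Y_{j-1}$ contains some $c\ne0$. Then $-tc\notin G_{j-1}=G_{j-1}+L_\perp$ for all $t>0$. Hence the origin is a boundary point of the image of $G_{j-1}$ in $Y_{j-1}/L_\perp$. Choose $f_j\in L$ that is nonzero on $Y_{j-1}$ and nonnegative on $G_{j-1}$, and put $Y_j:=Y_{j-1}\cap\ker f_j$. As $f_j$ is nonnegative on both summands of $G_{j-1}$, the set $G_j=G_{j-1}\cap\ker f_j$ is convex. Stop at the first $m$ with $C\cap Y_m=\{0\}$.

We show by downward induction on $j\le m-1$ that some $g\in L$ is strictly positive on $C\cap Y_j$ and nonnegative on $A\cap Y_j$. For $j=m-1$, take $g=f_m$.

Let $g$ have these properties for some $j\ge1$. By (ii), the span of $f_1,\dots,f_j,g$ contains a member of $C^{+1}$. Its coefficient of $g$ is positive, because $C\cap Y_j\ne\{0\}$. Consequently, $g+\lambda f_j$ is strictly positive on $C\cap Y_{j-1}$ for all large $\lambda$.

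Now consider a nonempty polyhedron $P=P_i\cap Y_{j-1}$, and work modulo $L_\perp$. If $P$ meets $Y_j$, then $g\ge0$ on the nonempty set $P\cap\{f_j\le0\}$. Linear programming duality then gives $g+\lambda f_j\ge0$ on $P$ for all large $\lambda$. If $P$ misses $Y_j$, then $\inf f_j(P)>0$, since this infimum is attained. Thus there are $\lambda$ and $\delta>0$ such that $g':=g+\lambda f_j$ is strictly positive on $C\cap Y_{j-1}$ and nonnegative on $A\cap Y_{j-1}\cap\{f_j<\delta\}$.

Given $a\in A\cap Y_{j-1}$, choose $t\in(0,1)$ with $tf_j(a)<\delta$. Convexity of $G_{j-1}$ gives $ta=a'+c'$ with $a'\in A\cap Y_{j-1}$ and $c'\in C\cap Y_{j-1}$. Then $f_j(a')<\delta$, so $g'(ta)\ge0$. This finishes the induction, and the case $j=0$ gives (iii). $\square$

**Corollary 4.** *Every ordering cone has index at least one, and its index is the same in every closed subspace containing it. A cone with a weakly compact base has infinite index.*

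*Proof.* Use condition (ii). The first two assertions follow from Lemma 2 and the Hahn–Banach theorem. If $C\cap L_\perp=\{0\}$, the image of a weakly compact base in $Y/L_\perp$ is compact and convex and omits the origin, so it can be strictly separated from it. $\square$

The last assertion, together with Proposition 3, is Theorem Z. We need a way to bound the index from below without compactness. For a nonempty subset $M$ of a Banach space $W$ and $\psi\in W^*$, write

$$\sigma_M(\psi):=\sup\psi(M),\qquad M^\psi:=\{y\in M:\psi(y)=\sigma_M(\psi)\}.$$

Suppose that $M^\psi\ne\emptyset$. We call the pair $(M,\psi)$

* *sharp* if, for every $\chi\in W^*$ bounded above on $M^\psi$, one has $\sigma_M(\chi+\lambda\psi)=\sigma_{M^\psi}(\chi)+\lambda\sigma_M(\psi)$ for all large $\lambda$;
* *well posed* if $M$ is bounded and closed and every maximizing sequence of $\psi$ in $M$ has a norm convergent subsequence;
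* *liftable* if, whenever $\chi\in W^*$, $\tau\in\mathbb R$, and $\chi<\tau$ at every point of $M^\psi$, there is $\lambda\ge0$ with

$$\chi+\lambda\psi\le\tau+\lambda\sigma_M(\psi)\quad\text{on }M.\tag{2}$$

In the last situation, any increase of $\lambda$ makes (2) strict at every point of $M$. A pair is sharp if $\psi=0$ or if $M$ is a polytope, that is, the convex hull of a finite set.

**Lemma 5.** *Sharp pairs and well posed pairs are liftable.*

*Proof.* The sharp case is immediate. Suppose that the pair is well posed and that, for each integer $\lambda=j\geq1$, inequality (2) fails at some $y_j\in M$. Then $\chi(y_j)>\tau$, and boundedness of $M$ gives $\psi(y_j)\to\sigma_M(\psi)$. A subsequence converges to some $y\in M^\psi$ with $\chi(y)\ge\tau$, a contradiction. $\square$

**Lemma 6.** *Let $C=\{t(1,y):t\ge0,\ y\in\operatorname{co}M_0\}$ be closed in $\mathbb R\times W$. Suppose that, in every sequence of nonempty sets $M_j=M_{j-1}^{\psi_j}$ with at most $n-1$ steps, all pairs $(M_{j-1},\psi_j)$ are liftable. Then $\nu(C)\ge n$.*

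*Proof.* Let $L$ be as in Proposition 3(ii). Apply Lemma 2, and write $f_j(t,y)=\tau_jt-\psi_j(y)$. By induction on $j\le m-1$, we have $\tau_j=\sigma_{M_{j-1}}(\psi_j)$, and $K_j$ is generated by $\{1\}\times\operatorname{co}M_j$, where $M_j=M_{j-1}^{\psi_j}$.

By liftability, if $g$ is strictly positive on $K_j$, then some $g+\lambda f_j$ is strictly positive on $K_{j-1}$. Start with $g=f_m$ and apply this for $j=m-1,\dots,1$. The result belongs to $L\cap C^{+1}$. $\square$

## 3. Ordering Cones with a Prescribed Index

The construction has two parts. An infinite dimensional convex body supplies a supremum that is not attained. A finite dimensional set postpones the effect of this supremum until $n$ successive faces have been exposed.

Let $Z$ be a Banach space. We call $D\subset Z$ *admissible* if it is the closed unit ball of an equivalent LUR norm, or if it is a *box*

$$D=\{z\in Z:-1\le u_i^*(z)\le b_i\text{ for all }i\in\mathbb N\}.\tag{3}$$

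Here $1\le b_i<\infty$, the sequence $(u_i,u_i^*)$ is biorthogonal, the $u_i^*$ separate the points of $Z$, and $u_i^*(z)\to0$ for every $z$. In both cases $0\in\operatorname{int}D$, and the Minkowski functional $p$ of $D$ is continuous and vanishes only at the origin.

Let $\mathcal D$ be the following family. For an LUR ball, it consists of $D$ and its one-point subsets. For a box, it consists of the sets obtained from $D$ by fixing finitely many coordinates $u_i^*(z)$ at endpoints of their intervals; this includes $D$ itself.

**Lemma 7.** *Let $D$ be admissible, and let $\varphi\in Z^*$ attain its supremum on $D'\in\mathcal D$. Then $(D')^\varphi\in\mathcal D$, and $(D',\varphi)$ is sharp or well posed.*

*Proof.* For an LUR ball, only the case $D'=D$, $\varphi\ne0$ needs an argument. If $z_0$ is a maximizer and $(z_j)$ is a maximizing sequence, then $p(z_0+z_j)\to2$. Hence $z_j\to z_0$, and both assertions follow.

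Let $D$ be a box, let $I$ be the set of coordinates fixed in $D'$, and let $z_0$ be a maximizer. Since $u_i^*(z_0)\to0$, the set $I_0\supset I$ of coordinates of $z_0$ lying at an endpoint is finite, and the other coordinates are uniformly away from the endpoints. If $u_i^*(v)=0$ for all $i\in I_0$, then $z_0\pm tv\in D'$ for small $t$, so $\varphi(v)=0$. Therefore

$$\varphi=\sum_{i\in I_0}\varphi(u_i)u_i^*.$$

Let $I_1:=\{i\in I_0\setminus I:\varphi(u_i)\ne0\}$. For $i\in I_1$, put $\varepsilon_i=b_i$ if $\varphi(u_i)>0$ and $\varepsilon_i=-1$ otherwise. Then $(D')^\varphi$ is obtained from $D'$ by imposing $u_i^*(z)=\varepsilon_i$ for $i\in I_1$. For $z\in D'$, the point

$$z':=z+\sum_{i\in I_1}(\varepsilon_i-u_i^*(z))u_i$$

lies in $(D')^\varphi$, and $\|z'-z\|\le\kappa(\sigma_{D'}(\varphi)-\varphi(z))$ with $\kappa$ independent of $z$. The identity defining sharpness thus holds for $\lambda\ge\kappa\|\chi\|$. $\square$

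We turn to the finite dimensional part. Let $\pi$ be the piecewise affine function that interpolates $x^2$ at the integers. It is convex, $\pi(0)=0$, and $\pi(x)\ge x^2$. Let

$$\rho(x):=\sum_{i=1}^\infty\max\{0,\,1-i(1-|x|)\}.$$

This function is convex and lower semicontinuous, and $\rho(0)=0$. It is finite exactly on $(-1,1)$, where the sum is locally finite.

Fix $n\ge1$. Let $\Lambda\subset\mathbb R^{n+1}$ be defined by the $n$ inequalities

$$a_j+\pi(a_{j+1})\le1\quad(1\le j\le n-1),\qquad a_n+\rho(a_{n+1})\le1.\tag{4}$$

Let $\mathbf e_j$ denote the unit vectors, and put $\Lambda_k:=\Lambda+\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_k\}$. For $0\le k\le n-1$, the set $\Lambda_k$ is obtained by deleting the first $k$ inequalities of (4). Indeed, these can be restored by choosing $a_k,\dots,a_1$ successively. Hence $\Lambda_k$ is closed and convex, has the origin in its interior, and coincides with a polyhedron near each of its points. In contrast,

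$$\Lambda_n=\{a:|a_{n+1}|<1\}\tag{5}$$

is not closed.

Define the compact convex sets

$$Q:=\{s\in\mathbb R^{n+1}:\langle a,s\rangle\le1\ \ \forall a\in\Lambda\},\qquad Q_k:=\{s\in Q:s_1=\dots=s_k=0\},$$

and write $\sigma_k:=\sigma_{Q_k}\geq0$. The set $Q_k$ is the polar of $\Lambda_k$. Thus $Q_n=\{0\}^n\times[-1,1]$, and the bipolar theorem gives

$$\sigma_k(a)\le r\iff a\in r\Lambda_k\qquad(0\le k\le n-1,\ r>0).\tag{6}$$

**Lemma 8.** *Let $0\le k\le n-1$.*

(i) *$\sigma_k(a)=0$ if and only if $a_{k+1}\le0$ and $a_{k+2}=\dots=a_{n+1}=0$. In particular, $s_{k+1}\ge0$ on $Q_k$, and $Q$ has nonempty interior.*

(ii) *If $\sigma_k(a)>0$, then $Q_k^a$ is a polytope and $(Q_k,a)$ is sharp.*

(iii) *If $k\le n-2$, $r>0$, and $\sigma_{k+1}(b)\le r$, then $\sigma_k(b-\lambda\mathbf e_{k+1})\le r$ for all large $\lambda$.*

*Proof.* (i) By (6), $\sigma_k(a)=0$ means that $ta\in\Lambda_k$ for every $t>0$. The last inequality of (4) then forces $a_{n+1}=0$. For $k<j<n$, the inequality $ta_j+t^2a_{j+1}^2\le1$ forces $a_{j+1}=0$. The only remaining condition is $a_{k+1}\le0$.

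Taking $a=-\mathbf e_{k+1}$ gives $s_{k+1}\ge0$ on $Q_k$. Also, no $a\ne0$ satisfies $\sigma_0(a)=\sigma_0(-a)=0$. Since $0\in Q$, the set $Q$ lies in no hyperplane.

(ii) Normalize so that $\sigma_k(a)=1$. Near its boundary point $a$, the set $\Lambda_k$ is described by finitely many inequalities $\langle x,w_i\rangle\le\langle a,w_i\rangle$ with $w_i\ne0$. By convexity they hold on all of $\Lambda_k$. Since $0\in\operatorname{int}\Lambda_k$, we may assume that $\langle a,w_i\rangle=1$, and then $w_i\in Q_k^a$.

For $x$ near $a$, the point $x/\max_i\langle x,w_i\rangle$ belongs to $\Lambda_k$. Hence $\sigma_k(x)=\max_i\langle x,w_i\rangle$. For each $b$ and all large $\lambda$, it follows that

$$\sigma_{Q_k^a}(b)\le\sigma_k(b+\lambda a)-\lambda=\max_i\langle b,w_i\rangle\le\sigma_{Q_k^a}(b).$$

So the pair is sharp, and $Q_k^a=\operatorname{co}\{w_i\}$.

(iii) By (6), $b/r\in\Lambda_{k+1}$. Decreasing its $(k+1)$st coordinate sufficiently restores the $(k+1)$st inequality of (4) and does not affect the later ones. $\square$

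For an admissible $D\subset Z$, define

$$C_n(D):=\{(t,s,z)\in\mathbb R\times\mathbb R^{n+1}\times Z:\ \langle a,s\rangle\le t,\ \ \langle a,s\rangle+p(z)\le2t\ \ \forall a\in\Lambda\},\tag{7}$$

$$C_\infty(D):=\{(t,z)\in\mathbb R\times Z:p(z)\le t\}.$$

Both are closed convex cones on which $t$ is strictly positive. We claim that the section of $C_n(D)$ at $t=1$ is the convex hull of

$$M_0:=(\{0\}\times2D)\cup(Q\times D).$$

The section clearly contains $M_0$. Conversely, let $(s,z)$ belong to it, and put $\theta:=\sigma_\Lambda(s)\in[0,1]$. Then $s=\theta w$ and $z=(2-\theta)d$ for some $w\in Q$ and $d\in D$, where we take $w=0$ if $\theta=0$. Thus

$$(s,z)=(1-\theta)(0,2d)+\theta(w,d),\tag{8}$$

which proves the claim. Consequently, $C_n(D)$ is a solid ordering cone, and it has a bounded base if $D$ is bounded. The same holds for $C_\infty(D)$.

To follow the successive faces of $M_0$, consider sets $M$ that are unions of one or both of the *pieces*

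$$P_1=\{0\}\times2D',\qquad P_2=Q'\times D',\qquad D'\in\mathcal D.$$

We say that $M$ has *type $k$* if both pieces are present, $D'=D$, and $Q'=Q_k$. We say that $M$ has *polytope type* if $P_2$ is absent or $Q'$ is a polytope.

**Lemma 9.** *Let $M$ have polytope type or type $k\le n-2$, and let $\psi$ attain its supremum on $M$. Then $(M,\psi)$ is liftable. If $M$ has polytope type, so does $M^\psi$. If $M$ has type $k$, then $M^\psi$ has polytope type, type $k$, or type $k+1$.*

*Proof.* Write $\psi=(a,\varphi)$. Since $\psi$ attains its supremum on a piece, $\varphi$ attains its supremum on $D'$. Put $D'':=(D')^\varphi\in\mathcal D$. Then

$$P_1^\psi=\{0\}\times2D'',\qquad P_2^\psi=(Q')^a\times D''.$$

Call a piece $P_i$ of $M$ *active* if $\sigma_{P_i}(\psi)=\sigma_M(\psi)$. The set $M^\psi$ is the union of the sets $P_i^\psi$ over the active pieces. Let $\chi=(b,\eta)$ satisfy $\chi<\tau$ on $M^\psi$.

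*Case 1: $M$ has type $k$, $\sigma_k(a)=0$, and $\varphi=0$.* By Lemma 8(i), $\psi=-\mu s_{k+1}$ on $M$ for some $\mu\ge0$. If $\mu=0$, then $M^\psi=M$ and there is nothing to prove.

Let $\mu>0$. Then $M^\psi$ has type $k+1$. It contains the origin, so $\tau>0$. Its two pieces give

$$2\sigma_D(\eta)\le\tau,\qquad\sigma_{k+1}(b)+\sigma_D(\eta)\le\tau.$$

Hence $r:=\tau-\sigma_D(\eta)\ge\tau/2>0$ and $\sigma_{k+1}(b)\le r$. Lemma 8(iii) gives $\sigma_k(b+\lambda a)\le r$ for large $\lambda$. Therefore $\chi+\lambda\psi\le\tau$ on both pieces of $M$, which is (2).

*Case 2: all other situations.* We first observe that

$$P_2\text{ active}\ \Longrightarrow\ (Q')^a\text{ is a polytope and }(Q',a)\text{ is sharp}.\tag{9}$$

This is clear when $Q'$ is a polytope. If $M$ has type $k$ and $P_2$ is active, then $\sigma_k(a)\ge\sigma_D(\varphi)\ge0$. Moreover, $\sigma_D(\varphi)=0$ only for $\varphi=0$. As we are not in Case 1, it follows that $\sigma_k(a)>0$, and Lemma 8(ii) gives (9). In particular, $M^\psi$ has polytope type.

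Suppose that $(D',\varphi)$ is well posed. Since $Q'$ is compact, $(P_i,\psi)$ is well posed for each piece. Then $(M,\psi)$ is well posed too, and Lemma 5 applies.

Otherwise $(D',\varphi)$ is sharp, by Lemma 7. The functional $\eta$ is bounded above on $D''$, because $\chi<\tau$ on $M^\psi$. For an active piece and large $\lambda$, sharpness and (9) give

$$\sigma_{P_i}(\chi+\lambda\psi)=\sigma_{P_i^\psi}(\chi)+\lambda\sigma_M(\psi)\le\tau+\lambda\sigma_M(\psi).$$

For an inactive piece and large $\lambda$, sharpness of $(D',\varphi)$ and boundedness of $Q'$ give

$$\sigma_{P_i}(\chi+\lambda\psi)\le\kappa+\lambda\sigma_{P_i}(\psi)$$

with a finite constant $\kappa$. Since $\sigma_{P_i}(\psi)<\sigma_M(\psi)$, inequality (2) holds on this piece as well when $\lambda$ is large. $\square$

**Theorem 10.** *Let $D$ be admissible. Then $\nu(C_\infty(D))=\infty$.*

*Suppose in addition that some $\varphi\in Z^*$ has $\sigma_D(\varphi)=1$ and does not attain this value on $D$. Then $\nu(C_n(D))=n$ for every integer $n\ge1$. More precisely, the polyhedron*

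$$A:=\{(t,s,z):s_1\ge0,\ \dots,\ s_n\ge0,\ \ 2t-s_{n+1}-\varphi(z)\ge0\}\tag{10}$$

*satisfies $0\in\mathrm E(A,C_n(D))$ and $\mathrm{Pos}(A,C_n(D))=\emptyset$.*

*Proof.* The first assertion follows from Lemmas 5–7. Put $C:=C_n(D)$. The set $M_0$ has type $0$. By Lemma 9, in a sequence as in Lemma 6, each $M_{j-1}$ with $j\le n-1$ has polytope type or a type $k\le n-2$. All the pairs are therefore liftable, and $\nu(C)\ge n$.

Let $g:=2t-s_{n+1}-\varphi(z)$, and suppose that $(1,s,z)\in C\cap(-A)$. Then $s\in Q$ and $s_1,\dots,s_n\le0$. Repeated use of Lemma 8(i) gives $s\in Q_n$. In (8) we thus have $w\in Q_n$, and

$$s_{n+1}+\varphi(z)\le\theta+(2-\theta)\varphi(d)<2.$$

This contradicts $g(1,s,z)\le0$. Hence $0\in\mathrm E(A,C)$.

A functional that is bounded below on $A$ is a linear combination of $s_1,\dots,s_n,g$. Suppose that such a functional is strictly positive. Evaluation at $(1,0,0)$ shows that its coefficient of $g$ is positive. After scaling, it has the form $2t-\langle a,s\rangle-\varphi(z)$ with $a_{n+1}=1$. Its nonnegativity on $\{1\}\times Q\times D$ gives $\sigma_0(a)\le1$. By (6), $a\in\Lambda\subset\Lambda_n$, contrary to (5). Thus $\mathrm{Pos}(A,C)=\emptyset$ and $\nu(C)\le n$. $\square$

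**Theorem 11.** *Let $Y$ be an infinite dimensional Banach space, and let $n\in\{1,2,\dots,\infty\}$.*

(i) *$Y$ contains an ordering cone of index $n$. The cone can be chosen solid if countably many members of $Y^*$ separate the points of $Y$.*

(ii) *If $Y$ is not reflexive, it contains an ordering cone of index $n$ that has a bounded base and no weakly compact base. The cone can be chosen solid if $Y$ has an equivalent LUR norm.*

*In particular, both cones can be chosen solid when $Y$ is separable.*

*Proof.* Every infinite dimensional Banach space has a separable infinite dimensional closed subspace, and every nonreflexive one has a separable nonreflexive closed subspace. By Corollary 4 and Kadec's theorem, it suffices to prove the assertions about solid cones. Write $Y\cong\mathbb R^{n+2}\times Z$ if $n<\infty$, and $Y\cong\mathbb R\times Z$ otherwise.

(i) Let $(\varphi_j)$ separate the points of $Z$. Given biorthogonal pairs $(u_i,u_i^*)$ for $i<m$, take the first $\varphi_j$ outside the span of the $u_i^*$, and put $u_m^*:=\varphi_j-\sum_{i<m}\varphi_j(u_i)u_i^*$. Choose $u_m\in\bigcap_{i<m}\ker u_i^*$ with $u_m^*(u_m)=1$. The resulting functionals separate points, and we rescale the pairs so that $\|u_i^*\|\to0$.

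Let $D$ be the box (3) with all $b_i=1$. The functional $\varphi=\sum2^{-i}u_i^*$ has supremum $1$ on $D$ and does not attain it. Apply Theorem 10.

(ii) Let $D$ be an LUR ball of the nonreflexive space $Z$. James' theorem supplies $\varphi$, so Theorem 10 applies. In a cone with a weakly compact base, bounded subsets are relatively weakly compact. A solid cone in a nonreflexive space therefore has no such base. $\square$

*Example 12.* Take $p(z)=\sup_i|z_i|$ in (7) and $\varphi(z)=\sum2^{-i}z_i$ in (10). For $Z=\ell_2$, this gives an explicit solid cone of index $n$ in Hilbert space. For $Z=c_0$, the same formula gives one with a bounded base.

## 4. Collapse of the Hierarchy for Normal Cones and for Solid Cones

We now show that nonreflexivity cannot be omitted from Theorem 11(ii), even if the bounded base is weakened to normality. The proof builds a functional by successive positive perturbations.

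**Lemma 13.** *Let $B\subset Y$ be convex, $h\in Y^*$, and $0<\varepsilon\le\delta^2$ with $\delta>0$. Let $x\in B$ satisfy $h(x)\le\inf h(B)+\delta^2$. Then there exist $\varphi\in C^+$ and $x'\in B$ such that*

$$\|\varphi\|\le\delta,\qquad\operatorname{dist}(x'-x,-C)\le2\delta,\qquad(h+\varphi)(x')\le\inf(h+\varphi)(B)+\varepsilon.$$

*Proof.* The set $K:=\{\varphi\in C^+:\|\varphi\|\le\delta\}$ is weak* compact, and $\delta\operatorname{dist}(y,-C)=\max_{\varphi\in K}\varphi(y)$. By the minimax theorem, some $\varphi\in K$ satisfies

$$\mu:=\inf_{y\in B}\,[h(y)+\delta\operatorname{dist}(y-x,-C)]=\inf_{y\in B}\,[h(y)+\varphi(y-x)].$$

Choose $x'\in B$ at which the first bracket is at most $\mu+\varepsilon$. The second bracket is then also at most $\mu+\varepsilon$, which gives the last assertion. Since $\mu\le h(x)\le h(x')+\delta^2$, we obtain $\delta\operatorname{dist}(x'-x,-C)\le2\delta^2$. $\square$

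**Theorem 14.** *If $Y$ contains no isomorphic copy of $c_0$, then every normal ordering cone of $Y$ without a bounded base has index one. If $Y$ contains a copy of $c_0$, then some normal ordering cone of $Y$ without a bounded base has infinite index.*

*Proof.* Suppose that $Y$ contains no copy of $c_0$ and that $C$ is normal with no bounded base. Inequalities between functionals are understood on $C$. We first note that

$$\text{for each }h\in C^{+1}\text{ there is }g\in C^+\text{ such that }g\le\lambda h\text{ fails for every }\lambda.\tag{11}$$

Otherwise $B_h$ would be weakly bounded by Krein's theorem, and hence bounded.

Fix $e\in C^{+1}$, and put $B:=B_e$ and $\delta_k:=2^{-k}$. We construct functionals $e=h_0\le h_1\le\cdots$ and points $x_k\in B$ with

$$h_k(x_k)\le m_k+\delta_k^2/2,\qquad m_k:=\inf h_k(B).\tag{12}$$

Choose $x_0\in B$ arbitrarily. Given $h_k$ and $x_k$, take $g_k$ as in (11) for $h=h_k$, scaled so that $\|g_k\|\le\delta_k$ and $g_k(x_k)\le\delta_k^2/2$. Apply Lemma 13 to $h_k+g_k$ and $x_k$, with $\delta=\delta_k$ and $\varepsilon=\delta_{k+1}^2/2$. This yields $\varphi_k\in C^+$ with $\|\varphi_k\|\le\delta_k$ and a point $x_{k+1}$ satisfying (12) for $h_{k+1}:=h_k+g_k+\varphi_k$. Moreover,

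$$x_{k+1}=x_k+w_k-c_k,\qquad\|w_k\|\le3\delta_k,\quad c_k\in C.$$

For every $\xi\in C^+$ and every $N$,

$$\sum_{k<N}\xi(c_k)=\xi\Big(x_0+\sum_{k<N}w_k-x_N\Big)\le\|\xi\|(\|x_0\|+6).$$

By the theorems of Krein and Bessaga–Pełczyński, $\sum c_k$ converges. Hence $x_k\to x\in B$ and $R:=\sup\|x_k\|<\infty$.

The functionals $h_k$ converge to some $h$, with $\|h-h_k\|\le4\delta_k$. Put $m:=\inf h(B)$. By (12),

$$m_k\le m\le h(x_k)\le m_k+(4R+1)\delta_k.$$

It follows that $h(x)=m$ and $\gamma:=\sum_{k\ge0}(m-m_k)<\infty$. Define

$$f:=h-me\in C^+,\qquad g:=\sum_{k\ge0}(h-h_k)\in C^+,\qquad g':=(\gamma+1)e-g.$$

If $y\in B$ and $f(y)=0$, then $g(y)\le\gamma$, so $g'(y)\ge1$. Thus $L:=\operatorname{span}\{f,g'\}$ satisfies $C\cap L_\perp=\{0\}$.

Suppose that $\alpha g'+\beta f\in C^{+1}$. Evaluation at $x$ gives $\alpha>0$. Since $e\le h$ and $0\le f\le h$, we get $g\le Nh$ for some positive integer $N$. On the other hand, the first $N+1$ terms of $g$ give $g\ge(N+1)(h-h_N)$. Therefore

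$$g_N\le h\le(N+1)h_N,$$

contrary to the choice of $g_N$. By Proposition 3, $\nu(C)=1$.

For the second assertion, Corollary 4 allows us to work in $\mathbb R\times c_0\cong c_0$. Let $D:=\{z\in c_0:-1\le z_i\le i\ \forall i\}$. The cone $C_\infty(D)$ has infinite index by Theorem 10. If $(t,z)$ and $(t',z')-(t,z)$ belong to it, then $0\le t\le t'$ and $-t'\le z_i\le z_i'+t'$, so it is normal. It contains the sequence $(1/i,\mathbf e_i)$, which is weakly null but not norm null. Hence it has no bounded base. $\square$

**Theorem 15.** *For a Banach space $Y$, the following are equivalent.*

(i) *$Y$ is reflexive.*

(ii) *Every normal ordering cone of index at least two has a weakly compact base.*

(iii) *Every normal ordering cone has index $1$ or $\infty$.*

(iv) *Some integer $n\ge2$ is not the index of any normal ordering cone.*

(v) *Every normal ordering cone for which the conclusion of Theorem Z holds has a weakly compact base.*

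*Proof.* A reflexive space contains no copy of $c_0$, and its bounded closed convex sets are weakly compact. So Theorem 14 gives (i)$\Rightarrow$(ii). Corollary 4 gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(iv) is trivial. By Proposition 3, the cones in (v) are the normal ordering cones of infinite index, so (ii)$\Rightarrow$(v). If $Y$ is not reflexive, Theorem 11(ii) shows that (iv) and (v) both fail. $\square$

In an arbitrary Banach space, the hypothesis of Theorem Z becomes necessary once an extra scalar criterion is allowed. The second half of the next proof is a known argument on bounded bases; compare [8] and [9, Proposition 4.4].

**Proposition 16.** *Let $C$ be an ordering cone. Then $\nu(C\times\mathbb R_+)=\infty$ if $C$ has a weakly compact base, and $\nu(C\times\mathbb R_+)=1$ otherwise.*

*Proof.* If $C$ has a weakly compact base, so does the product. Conversely, let $\nu(C\times\mathbb R_+)\ge2$. Given $e\in C^{+1}$ and $g\in Y^*$, Proposition 3 yields a strictly positive functional $\alpha(g,1)+\beta(e,0)$. Here $\alpha>0$, so $g$ is bounded below on $B_e$. Thus every base $B_e$ is bounded.

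If some $g$ did not attain its infimum $m$ on $B_e$, then $g-me$ would be strictly positive and would define an unbounded base. By James' theorem, $B_e$ is weakly compact. $\square$

Finally, we show that the cones of Theorem 11 cannot be made solid in every space.

**Theorem 17.** *Let $Y$ contain an isomorphic copy of $\ell_\infty/c_0$, or of $\ell_\infty(I)$ with $I$ uncountable. Then every solid ordering cone of $Y$ has index one.*

*Proof.* Let $u\in\operatorname{int}C$ and $K:=\{f\in C^+:f(u)=1\}$. The set $K$ is weak* compact, generates $C^+$, and separates points. Fix $e\in K\cap C^{+1}$.

There is a bounded operator $J:\ell_\infty(I)\to Y$ such that either $I=\mathbb N$ and $\ker J=c_0$, or $I$ is uncountable and $J$ is injective. For $N\subset I$, let $U(N)$ be the set of vectors of norm at most one whose support is a countable subset of $N$. Put

$$\alpha(N):=\sup\{f(Jv):f\in K,\ v\in U(N)\}.$$

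We claim that some set $N$ with $\alpha:=\alpha(N)>0$ contains infinitely many disjoint subsets $N'$ with $\alpha(N')=\alpha$.

If $I=\mathbb N$, then $\alpha(\cdot)$ is monotone, is unaffected by finite changes, and is positive on infinite sets. Choose infinite sets $H_1\supset H_2\supset\cdots$ with

$$\alpha(H_{j+1})\le\inf\{\alpha(H):H\subset H_j\text{ infinite}\}+1/j.$$

Let $N$ be infinite with every $N\setminus H_j$ finite. Each infinite $N'\subset N$ satisfies $\alpha(N')\ge\alpha(H_{j+1})-1/j\ge\alpha(N)-1/j$ for all $j$. The claim follows in this case.

If $I$ is uncountable, the infimum of $\alpha(\cdot)$ over the sets with countable complement is attained at some $N$, namely the intersection of a minimizing sequence. Since $J$ is injective, $\alpha(N)>0$. Every set has a countable subset with the same value, and deleting a countable subset from $N$ does not change the value. So the required subsets can be chosen successively.

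Enumerate the disjoint subsets as $N_{k,j}$, where $k\ge0$ and $j\ge1$. Choose $v_{k,j}\in U(N_{k,j})$ and $f_{k,j}\in K$ with $f_{k,j}(Jv_{k,j})>\alpha-1/j$. If $v\in U(N\setminus N_{k,j})$, then $v_{k,j}\pm v\in U(N)$, and hence $|f_{k,j}(Jv)|\le1/j$.

For $m\in\{1,2,\dots,\infty\}$, let $v^m\in U(N)$ be the pointwise sum of all $v_{k,j}$ with $1\le k\le m$, and put $c_m:=\alpha u-Jv^m$. Every member of $K$ takes a value in $[0,2\alpha]$ at $c_m$, so $c_m\in C$. Let $f_k\in K$ be a weak* cluster point of $(f_{k,j})_j$. The preceding estimates give

$$f_k(c_m)=0\quad\text{if }1\le k\le m,\qquad f_k(c_m)=\alpha\quad\text{otherwise}.\tag{13}$$

Put $f:=\sum_{k\ge1}2^{-k}f_k$, and let $g$ be a weak* cluster point of $(f_k)$. Then $g$ vanishes on $C\cap\ker f$. Thus $L:=\operatorname{span}\{f,e-4g\}$ satisfies $C\cap L_\perp=\{0\}$.

Suppose that $\beta(e-4g)+\lambda f\in C^{+1}$. By (13), $c_\infty$ lies in $\ker f$, and it is nonzero because $f_0(c_\infty)=\alpha$. Hence $\beta>0$. For finite $m$, we have $g(c_m)=\alpha$ and $f(c_m)=2^{-m}\alpha$. The value of the functional at $c_m$ is therefore at most $-2\beta\alpha+\lambda2^{-m}\alpha$, which is negative for large $m$. This contradiction and Proposition 3 give $\nu(C)=1$. $\square$

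Theorems 11(i) and 17 give the following corollary.

**Corollary 18.** *Let $I$ be infinite. If $I$ is countable, then $\ell_\infty(I)$ has solid ordering cones of every index $1,2,\dots,\infty$. If $I$ is uncountable, then all its solid ordering cones have index one.*

*Remark 19.* Our results concern the equality $V=V_p$, that is, the scalarization formulas in [5, Lemmas 9 and 14 and Theorem 15]. They do not assert that polyhedral structure or connectedness of the Pareto set fails when this equality fails. We do not know whether $\ell_\infty$ has an ordering cone of index at least two that is both solid and normal.
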